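# When the Weak Markov Abstraction Objective Prefers the Distractor

Claude

*Autonomous unpublished manuscript*

## Abstract

The weak Markov state abstraction (MSA) objective is meant to discard distractors. It combines an inverse model, a loss that matches two contrastive classifiers, and a rate penalty. We study its global optimum, with ideal estimators, when observations contain a background that is fixed within an episode. Let κ be the ratio of the matching weight to the rate weight. For stationary data with density ratios bounded above and below, we prove matching upper and lower bounds over all stochastic encoders. Given enough backgrounds, a violation Δ of the weak density ratio condition costs ln(1+κΔ) ± O(1) rather than order κΔ, and optimal encoders pay this cost by storing the background.

On a family of finite MDPs with d hidden bits, with the inverse weight at least the matching weight, the background raises the required κ from order d to order 2^d. On a class of smooth systems with a continuum of backgrounds and at least three hidden dimensions, no choice of weights makes the optimum approach the MSA conditions. Matching in mutual information removes the effect.

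## 1 Introduction

A state abstraction should keep what is needed to model the environment and drop the rest. Allen et al. (2021) gave two reward-free conditions under which an abstraction is Markov, but their training loss also rewards keeping predictable distractors. Anonymous (2027) propose an objective for the original, weaker conditions. They prove that an abstraction $\phi_{\rm inv}$ preserving the inverse model has a unique coarsest Markov refinement $\phi^*$, and that $\phi^*$ has the least rate among such refinements. This motivates their rate penalty.

We ask whether this guarantee extends to the penalized objective. There is reason to hope so. Both the inverse and matching terms are already minimal at $\phi^*$, and any information about a distractor increases the rate.

The obstacle is that the matching loss is also small when both classifiers have an easy task. Storing $t$ nats of a static background shrinks the loss by a factor of order $e^{-t}$ and leaves the abstraction no closer to Markov. Saturation of this kind is familiar in contrastive learning (Chen et al., 2021). Our main result is its converse: for stationary data with bounded density ratios, no stochastic encoder can exploit the background better than this, up to constants.

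Together, the two bounds determine the optimal value and the amount of background that every near-optimal encoder stores. We use them to derive an exponential separation for finite MDPs and a critical dimension for smooth systems. We then examine how much a different matching loss can help.

## 2 Background

**Data.** Let $(X,A,X')$ be a transition of a base MDP with finitely many actions under a fixed data policy. A *background* $B$, independent of this transition, is uniform on $N$ points. Here $N$ is a power of two, or $N=\infty$ and $B$ is uniform on $[0,1]$. The agent observes $S=(X,B)$ and $S'=(X',B)$. The maze textures and episode colors in Anonymous (2027) are static in this sense. Logarithms are natural.

**Assumption 1.** *$X$ and $X'$ have the same law $\mu$, and their joint law has a density $W(x,x')\in[1/\Lambda,\Lambda]$ with respect to $\mu\otimes\mu$.*

**Markov conditions.** An encoder $q$ is any stochastic map between standard Borel spaces with finite rate. It produces $Z\sim q(\cdot\mid S)$ and $Z'\sim q(\cdot\mid S')$ with independent noise. Define
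$$R(q)=I(S;Z),\qquad G(q)=H(A\mid Z,Z')-H(A\mid S,S'),\qquad \Delta(q)=I(Z;S'\mid Z').$$
Under the data law, $G=0$ is the inverse model condition and $\Delta=0$ is the weak density ratio condition. If $\Delta>0$, the previous abstract state changes the belief about the current ground state, so the abstraction is not Markov.

A *base encoder* $p$ reads only $X$. Every encoder $q$ has base encoders $q_b=q(\cdot\mid\cdot,b)$ as its *slices*.

**The objective.** Let $\rho_g(z,s')=p(s'\mid z)/p(s')$ and $\rho_z(z,z')=p(z'\mid z)/p(z')$. These are the odds of the Bayes-optimal ground and abstract classifiers. The matching loss is the expected KL divergence between the two classifiers. We take the expectation over the balanced mixture of positive and negative pairs on which they are fitted. If $Y$ is the class label, the loss equals $H(Y\mid Z,Z')-H(Y\mid Z,S')$.

This loss is the case $\gamma=1$ of the family
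$$L_\gamma(q)=\mathbb E_{\rm neg}\,\Psi(\rho_g,\rho_z),\qquad \Psi(g,h)=\frac12\int_h^g\frac{g-t}{t(1+t)^\gamma}\,dt,\qquad 0\le\gamma\le2,\tag{1}$$
where $Z$ is independent of $(S',Z')$ under $\mathbb E_{\rm neg}$. Indeed, the mixture has density $(1+\rho_g)/2$ relative to the negative law. Multiplying the classifiers' divergence by $(1+g)/2$ gives $\frac12[g\ln\frac gh-(1+g)\ln\frac{1+g}{1+h}]$, which is $\Psi(g,h)$ at $\gamma=1$.

Let $\alpha,\beta,\lambda>0$ be the inverse, matching and rate weights. With an optimal inverse model and prior, the objective divided by $\lambda$ is, up to an additive constant,
$$J(q)=\omega\,G(q)+\kappa\,L_\gamma(q)+R(q),\qquad \omega=\alpha/\lambda,\quad\kappa=\beta/\lambda.\tag{2}$$
The experiments of Anonymous (2027) use $\omega=\kappa\in\{10,100,1000\}$.

Fix a slack $\xi\ge0$, and call $q$ *near-optimal* if $J(q)\le\inf J+\xi$. Constants may depend on $\xi$, but never on the weights or on $N$.

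## 3 Trading the Markov Property for a Background

Take a base encoder $p$ that is not Markov. Divide the backgrounds into $m$ groups of equal probability, and append the group index to the output of $p$. We call the result a *tagged version* of $p$. Its $G$ and $\Delta$ are unchanged, and its rate grows by $\ln m$.

Both classifiers now reject every pair with different tags. For large $m$, both are almost certain that a pair with equal tags is positive. The matching loss therefore falls to order $\Delta/m$, and minimizing $\ln m+\kappa\Delta/m$ leaves a penalty of about $\ln(\kappa\Delta)$.

A general encoder could do much more. It could mix the background with the state, or store it at a resolution that depends on the state. The next theorem shows that this gains at most a constant factor in $\kappa$.

**Theorem 1 (Tagging is optimal).** *Under Assumption 1, define for base encoders*
$$F_\kappa(p)=\omega G(p)+R(p)+\min_{0\le t\le\ln N}\big\{t+\kappa\Delta(p)e^{-\gamma t}\big\}.$$
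*There is $C=C(\Lambda)$ such that every encoder satisfies $J(q)\ge\mathbb E\,F_{\kappa/C}(q_B)$, and every base encoder $p$ has a tagged version with $J\le F_{C\kappa}(p)$.*

**Corollary 1 (Logarithmic penalty).** *Suppose also that $\gamma>0$ and $N^\gamma\ge\kappa$. Let*
$$F(p)=\omega G(p)+R(p)+\gamma^{-1}\ln\big(1+\kappa\Delta(p)\big).$$
*Then $\inf J=\inf F\pm O(1)$, and every near-optimal encoder satisfies*
$$\mathbb E\,F(q_B)\le\inf F+O(1),\qquad I(B;Z)=\gamma^{-1}\,\mathbb E\ln\big(1+\kappa\Delta(q_B)\big)\pm O(1).$$
*The constants depend only on $\Lambda$, $\gamma$ and $\xi$.*

A slightly weaker upper bound holds for arbitrary dynamics.

**Proposition 1.** *Let $\gamma=1$, and drop Assumption 1. For each power of two $m\le N$, every base encoder $p$ has a tagged version with*
$$J\le\omega G(p)+R(p)+\ln m+\kappa\,\frac{1+\ln(1+m)}{2m}.$$

For $\kappa=10,100,1000$, take $m=16,256,4096$. The last two terms then total less than 6, 10 and 14 bits, respectively. With that many backgrounds, $\phi^*$ is not a minimizer whenever its entropy exceeds that of $\phi_{\rm inv}$ by these amounts.

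All proofs are in Appendix A. The results concern the population objective, with estimators refitted to each encoder. The alternating stop-gradient procedure used in practice need not reach this optimum, so the results do not contradict its reported performance. Another mixture with positive weight on both classes changes $L_1$ by at most a constant factor, which affects only the constants in Theorems 1–3.

## 4 What Optimal Encoders Keep

### 4.1 An exponential separation in finite MDPs

The MDP $M_d$ has states $X=(V,U)$, where $V=(j,\sigma)\in[d]\times\{\pm1\}$ and $U\in\{\pm1\}^d$. The action sets $V'$. The coordinates of $U'$ are independent fair signs, except that $U'_j=\sigma$ with probability $3/4$. The initial state and the data policy are uniform. Thus $W=1+\sigma u'_j/2$, and Assumption 1 holds with $\Lambda=2$.

Here $\phi_{\rm inv}=V$. The distribution of $V$ given $S'$ determines $U'$, so every Markov refinement must keep $U$. Hence $\phi^*=(V,U)$, which discards exactly the background.

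**Theorem 2 (Exponential separation).** *Consider $M_d$ with $\gamma=1$ and $\omega\ge\kappa\ge8$. The following hold with constants independent of $d$.*

1. *If $N=1$, every near-optimal encoder has $G+\Delta=O(d/\kappa)$.*
2. *If $N\ge\kappa$, then $\inf J=\ln(2d)+\min\{\ln\kappa,\ d\ln2\}\pm O(1)$.*
3. *If $N\ge\kappa$ and $C\le\kappa\le2^d/C$, every near-optimal encoder has $\Delta\ge10^{-4}$.*
4. *If $N\ge\kappa$ and $\kappa\le2^{d/2}$, every near-optimal encoder has*
$$I(B;Z)=\ln\kappa\pm O(1),\qquad I(U;Z\mid V,B)=O(1).$$

Without a background, a weight linear in $d$ gives any fixed accuracy. With one, the weight must be exponential. The threshold has the right order, since by part 2 the encoder $\phi^*$ is within $O(1)$ of the optimum once $\kappa\ge2^d$. In the range of part 4, raising the matching weight adds only background information, up to a constant.

### 4.2 A critical dimension in continuous systems

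Let $X=(V,U)$, where $V$ takes finitely many values, each with positive probability, and $U\in[0,1]^d$. Write $P(x')$ for the distribution of $V$ given $X'=x'$. We call the system *smooth with $d$ hidden dimensions* if Assumption 1 holds, $\mu$ has a bounded density, and the following hold.

- **(S1)** The inverse model has the form $\Pr(A=\cdot\mid x,x')=Q(v,v')$. For any $v'\ne\tilde v'$, some $v$ has $Q(v,v')\neq Q(v,\tilde v')$.
- **(S2)** For some $c,C>0$ and all $x'=(v',u')$ and $\tilde x'=(v',\tilde u')$,
$$\sup_x|W(x,x')-W(x,\tilde x')|\le C|u'-\tilde u'|,\qquad \|P(x')-P(\tilde x')\|_1\ge c|u'-\tilde u'|.$$

Thus the inverse model needs exactly $V$, while the Markov property also needs $U$. One example is $M_d$ with $U\in[0,1]^d$ and $W=1+\sigma(u'_j-\frac12)$.

**Theorem 3 (Critical dimension).** *Fix a smooth system with $d$ hidden dimensions and $\gamma\in(0,2]$. Constants may depend on both. When $\omega\ge\kappa\ge2$, every near-optimal encoder satisfies the following.*

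1. *If $N=1$, then $G+\Delta=O(\ln\kappa/\kappa)$.*
2. *If $N^\gamma\ge\kappa$ and $d<2/\gamma$, then $I(X;Z\mid B)=\frac d2\ln\kappa\pm O(1)$ and $I(B;Z)=O(1)$.*
3. *If $N^\gamma\ge\kappa$ and $d>2/\gamma$, then $I(X;Z\mid B)=O(1)$ and $I(B;Z)=\frac1\gamma\ln\kappa\pm O(1)$.*

*Moreover, if $N=\infty$ and $d>2/\gamma$, there is $\delta>0$ such that for **all** $\alpha,\beta,\lambda>0$, every near-optimal encoder has $G+\Delta\ge\delta$.*

One nat spent on the state reduces the loss by a factor $e^{-2/d}$, while one nat spent on the background reduces it by $e^{-\gamma}$. The optimum takes the cheaper reduction. For the loss of Anonymous (2027), the critical dimension is two. We do not settle the boundary case $d=2/\gamma$.

**Gaussian encoders.** For $\gamma=1$, Theorem 2 and parts 1–3 of Theorem 3 also hold when optimization is restricted to the encoders $\mathcal N(\phi(s),\sigma^2I)$ used in that paper, with arbitrary means and an optimal prior.

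## 5 Changing the Matching Loss

One could replace cross-entropy by another nonnegative proper binary loss with differentiable Bayes risk. The matching loss is then the excess risk of the abstract classifier over the ground classifier. No such replacement removes the separation. The choice $\gamma=0$, for which $L_0=\Delta/2$, does.

**Theorem 4.**

1. *Fix such a proper loss. Under Assumption 1, with $N=\infty$ and $\kappa\ge1$, every base encoder $p$ has a tagged version with $J\le\omega G(p)+R(p)+O(\sqrt\kappa)$. On $M_d$, a near-optimal encoder can then have $G+\Delta\le10^{-4}$ only if $\kappa=\Omega(d^2)$.*
2. *For $\gamma=0$, even without Assumption 1, $\inf J$ does not depend on $N$, and every near-optimal encoder satisfies*
$$I(B;Z)+\mathbb E\big[J(q_B)-\inf J\big]\le\xi.$$

In part 2, an exact minimizer has $I(B;Z)=0$, and almost every slice is optimal for the problem without a background. For finite $Z$, we have $\Delta=H(Z\mid Z')-H(Z\mid S')$. This is the difference between the log losses of two optimal backward predictors, so it needs no negative pairs. We make no finite-sample claim about it.

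## 6 Related Work

**Markov state abstractions.** The conditions are due to Allen et al. (2021), and the objective and the target $\phi^*$ to Anonymous (2027). Their guarantees concern abstractions that satisfy the conditions exactly. Our bounds describe the optimum when the conditions are imposed by penalties.

**Feature suppression.** Our tag adapts the shared random bits of Chen et al. (2021), who showed experimentally that a few such bits can suppress other features. Robinson et al. (2021) proved that the limiting InfoNCE loss can have both optima that suppress a feature and optima that keep it. Sobal et al. (2022) exhibited optimal predictive representations that contain only static noise. Gulati & Nemenman (2026) found a similar failure with slow noise, including under a variational bottleneck, and proposed within-trajectory negatives.

Those objectives reward predictability itself, whereas the matching loss is already zero at $\phi^*$. To our knowledge, the converse in Theorem 1 and the resulting thresholds for all near-optimal encoders are new.

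**Density ratio estimation.** Rhodes et al. (2020) describe how classifiers estimate ratios poorly when the two classes are easy to separate. The effect we study persists with exact ratios. We also use the standard link between proper losses and Bregman divergences of density ratios (Menon & Ong, 2016), and Shannon's lower bound from rate–distortion theory (Cover & Thomas, 2006).

## 7 Conclusion

For stationary data with bounded density ratios, enough static backgrounds turn the weak MSA matching penalty into its logarithm. The optimum can then keep the distractor and drop information that the Markov property requires. Tuning the weights repairs this only at exponential cost on $M_d$. It cannot repair it on smooth systems with three or more hidden dimensions and a continuum of backgrounds. Matching in mutual information removes the incentive. A converse for changing distractors and an analysis of the training dynamics remain open.

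## A Proofs

Positive constants $c,C$ may change from line to line. Let $\nu$ be the law of $Z$, let $\nu_b$ be its law given $B=b$, and set $\iota_b=\mathrm{KL}(\nu_b\|\nu)\in[0,\ln N]$. Then $I(B;Z)=\mathbb E\,\iota_B$. The chain rule and conditioning on $B$ give
$$R(q)=\mathbb E[\iota_B+R(q_B)],\qquad G(q)\ge\mathbb E\,G(q_B),\qquad\Delta(q)\ge\mathbb E\,\Delta(q_B).\tag{3}$$
Under Assumption 1, every base encoder has $\Delta\le I(X;X')\le\ln\Lambda$.

**Lemma 1 (Limit on saturation).** *Under Assumption 1, every encoder satisfies*
$$L_\gamma(q)\ge c(\Lambda)\;\mathbb E\big[e^{-\gamma\iota_B}\Delta(q_B)\big].$$

*Proof.* Write $L=L_\gamma(q)$ and $w(t)=(1+t)^{-\gamma}$. We use two facts: $w(Kt)\ge K^{-2}w(t)$ for $K\ge1$, and $\Psi(g,h)$ increases as $h$ moves away from $g$.

Because the rate is finite, $q(\cdot\mid s)$ has a density with respect to $\nu$ for almost every $s$. Let $r(z,b)=d\nu_b/d\nu(z)$. Then
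$$\rho_g\big(z,(x',b)\big)=r(z,b)\,g_b(z,x'),\qquad g_b(z,x')=\mathbb E[W(X,x')\mid Z=z,B=b]\in[1/\Lambda,\Lambda].$$
We have $\rho_z(z,z')=\mathbb E[\rho_g(z,S')\mid Z'=z']$, and the posterior of $B$ given $z'$ has density $r(z',\cdot)$. Hence
$$k/\Lambda\le\rho_z(z,z')\le\Lambda k,\qquad k=k(z,z')=\mathbb E_B[r(z,B)\,r(z',B)].$$
The function $k$ is symmetric.

Let $\tilde{\mathbb E}$ denote the following sampling. Draw $b$, draw $z\sim\nu_b$, and independently draw $x'\sim\mu$ and $z'\sim q_b(\cdot\mid x')$. Given $b$, the variables $z,z'$ are independent and identically distributed. Abbreviate $r=r(z,b)$ and $r'=r(z',b)$. Changing measure in (1), and dropping the nonnegative contribution of $r=0$, gives
$$L\ge\tilde{\mathbb E}\big[\Psi(\rho_g,\rho_z)/r\big].\tag{4}$$

*The loss controls a weighted defect.* Substitution in (1) gives
$$\frac{\Psi(rg,rh)}r=\frac12\int_h^g(g-t)\,w(rt)\,\frac{dt}t.\tag{5}$$
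Take $g=g_b(z,x')$ and $h=\rho_z/r$, and let $\bar h$ be the point of $[1/\Lambda,\Lambda]$ nearest to $h$. Then (5) is at least $c\,w(r)(g-\bar h)^2$. Define
$$\psi(z,b)=\mathbb E\big[\mathrm{Var}\big(g_b(z,X')\mid Z',B=b\big)\,\big|\,B=b\big]\le\Lambda^2.$$
Since $\bar h$ depends only on $(b,z,z')$,
$$L\ge c\,\tilde{\mathbb E}[w(r)\psi(z,b)].\tag{6}$$

The quantity $\Delta(q_b)$ is the mean of $g\ln(g/h_b)-g+h_b$, where $h_b$ is the conditional mean of $g$ given $(b,z,z')$. The second derivative of $t\ln t$ is at most $\Lambda$ on $[1/\Lambda,\Lambda]$, so
$$\Delta(q_b)\le\frac\Lambda2\int\psi(z,b)\,\nu_b(dz).\tag{7}$$

*Unequal resolutions are penalized.* Inequality (6) would allow an encoder to hide its defect on codes with very large $r$. To exclude this, we show that for $K=4\Lambda^4$,
$$L\ge c\,\tilde{\mathbb E}\big[w(r')\mathbf 1\{r>Kr'\}\big].\tag{8}$$
Let $\tau(b,z,z')$ be the infimum of $\Psi(g,h)/r$ over $g\in[r/\Lambda,\Lambda r]$ and $h\in[k/\Lambda,\Lambda k]$. By (4) and exchangeability,
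$$2L\ge\tilde{\mathbb E}[\tau(b,z,z')+\tau(b,z',z)].$$
Suppose $r>Kr'$. There are two cases.

If $k\ge2\Lambda^2r'$, every pair $(g,h)$ allowed in $\tau(b,z',z)$ has $h\ge2g$. Hence $\Psi(g,h)\ge\Psi(g,2g)\ge g\,w(2g)/8$, and
$$\tau(b,z',z)\ge\frac{w(2\Lambda r')}{8\Lambda}\ge c\,w(r').$$

If $k<2\Lambda^2r'$, put $h_0=2\Lambda^3r'$. Every pair allowed in $\tau(b,z,z')$ has $h\le h_0$ and $g\ge2h_0$. Restricting the integral in (1) to $[h_0,3h_0/2]$, where $g-t\ge g/4$, gives $\Psi(g,h)\ge g\,w(2h_0)/20$. Hence
$$\tau(b,z,z')\ge\frac{w(4\Lambda^3r')}{20\Lambda}\ge c\,w(r').$$
This proves (8).

*Combining the bounds.* Pointwise,
$$w(r')\psi(z,b)\le K^2w(r)\psi(z,b)+\Lambda^2w(r')\mathbf 1\{r>Kr'\}.$$
By (6) and (8), the right side has mean at most $CL$. Given $b$, the two factors on the left are independent. So (7) yields
$$\mathbb E\Big[\Delta(q_B)\int w(r(z',B))\,\nu_B(dz')\Big]\le CL.$$
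Finally, $\int r^{-1}d\nu_b\le1$, so Jensen's inequality gives
$$\int\ln(1+r)\,d\nu_b=\iota_b+\int\ln(1+1/r)\,d\nu_b\le\iota_b+\ln2.$$
A second application gives $\int w(r)\,d\nu_b\ge2^{-\gamma}e^{-\gamma\iota_b}$. □

**Proof of Theorem 1.** By (3) and Lemma 1,
$$J(q)\ge\mathbb E\big[\omega G(q_B)+R(q_B)+\iota_B+c\kappa\Delta(q_B)e^{-\gamma\iota_B}\big].\tag{9}$$
Since $\iota_B\in[0,\ln N]$, this gives the lower bound.

For the upper bound, let $g,h\in[1/\Lambda,\Lambda]$ be the two ratios of $p$. After tagging, they become $mg,mh$ when the tags agree, and both are zero otherwise. Under the negative law, the tags agree with probability $1/m$. By (5),
$$L_\gamma=\mathbb E_{\rm neg}\Psi(mg,mh)/m\le\tfrac12(\Lambda/m)^\gamma\Delta(p).$$
Take the minimizing $t$ in $F_{C\kappa}(p)$ and the power of two $m\in(e^t/2,e^t]$. Any $C\ge2\Lambda^2$ suffices for this bound. □

**Proof of Corollary 1.** For $y\ge0$, put $t_0=\gamma^{-1}\ln(1+y)$. Taking $y=\kappa\Delta(p)$ and $t=\min\{t_0,\ln N\}$ shows that $F_{C\kappa}(p)\le F(p)+C\max\{1,\ln\Lambda\}$. Hence $\inf J\le\inf F+O(1)$.

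For all $t,y\ge0$,
$$t+ye^{-\gamma t}\ge t_0+|t-t_0|-O(1).$$
This is immediate when $t\ge t_0$. Otherwise, $ye^{-\gamma t}\ge e^{\gamma(t_0-t)}-1\ge2(t_0-t)-O(1)$.

Apply this inequality in (9). Multiplying $y$ by a constant changes $t_0$ by $O(1)$, so
$$J(q)\ge\mathbb E\,F(q_B)+\mathbb E\big|\iota_B-\gamma^{-1}\ln(1+\kappa\Delta(q_B))\big|-O(1).$$
All three claims follow, because $F(q_B)\ge\inf F$. □

**Proof of Proposition 1.** The loss is at most $H(Y\mid Z,Z')$. This is at most the entropy of $Y$ given whether the tags agree, which is
$$\tfrac12\big[\ln(1+1/m)+m^{-1}\ln(1+m)\big]\le\frac{1+\ln(1+m)}{2m}.\qquad\square$$

The next lemma concerns a base encoder on $X=(V,U)$. Draw $\hat V$ from the posterior of $V$ given $Z$, and set $\eta=\Pr(\hat V\ne V)$. Let $P(x')$ and $P_Z(x')$ be the laws of $V$ and $Z$ given $X'=x'$.

**Lemma 2 (Resampling).** *For all $x',\tilde x'$,*
$$\|P(x')-P(\tilde x')\|_1\le\|P_Z(x')-P_Z(\tilde x')\|_1+2\eta\sup_x|W(x,x')-W(x,\tilde x')|.$$
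*If $(\tilde X',Z')$ has the same law as $(X',Z')$, then $\mathbb E\|P_Z(X')-P_Z(\tilde X')\|_1^2\le8\Delta$.*

*Proof.* Let $\hat P(x')$ be the law of $\hat V$ given $x'$. Then
$$P(x')-\hat P(x')=\int W(x,x')\,\big[\delta_{v(x)}-\mathrm{Law}(\hat V\mid x)\big]\,\mu(dx).$$
The bracket has mean $\ell_1$ norm $2\eta$. Subtract the same identity for $\tilde x'$, and use the data processing bound $\|\hat P(x')-\hat P(\tilde x')\|_1\le\|P_Z(x')-P_Z(\tilde x')\|_1$.

For the second claim, $\Delta=\mathbb E\,\mathrm{KL}(P_Z(X')\,\|\,\mathrm{Law}(Z\mid Z'))$. Apply Pinsker's inequality and the triangle inequality. □

**Proof of Theorem 2.** For part 1, Theorem 1 gives $J\ge\omega G+\kappa\Delta/C$, while $J(\phi^*)=\ln(2d)+d\ln2$.

*A small defect requires a large rate.* Fix a base encoder, and write $\varepsilon=G+\Delta$ and $I_U=I(U;Z\mid V)$. In $M_d$ we have $G=\mathbb E[-\ln\Pr(V'\mid Z,Z')]$. Take the mean of the same nonnegative function with $X,X'$ independent. It is at most $2G$ because $W\ge1/2$, and at least $H(V\mid Z)$ by Gibbs' inequality. Since $1-t\le-\ln t$,
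$$\eta\le H(V\mid Z)\le2G,\qquad R\ge\ln(2d)-2G+I_U.\tag{10}$$

Draw $\tilde X'$ from the posterior given $Z'$. The distance $\|P(x')-P(\tilde x')\|_1$ is the fraction of coordinates on which $u'$ and $\tilde u'$ differ. By Lemma 2, its mean is at most $\sqrt{8\Delta}+4G$, which is at most $7\sqrt\varepsilon$ for $\varepsilon\le1$.

Put $\varepsilon_0=1/4900$, and let $H_2$ be binary entropy. Fano's inequality in each coordinate and concavity give
$$I_U\ge d\big(\ln2-H_2(7\sqrt\varepsilon)\big)\ge\tfrac d2\ln2\qquad\text{when }\varepsilon\le\varepsilon_0.\tag{11}$$

*The optimal value.* From (10) and $\omega\ge\kappa\ge8$,
$$F\ge\ln(2d)+\omega G/2+D,\qquad D:=I_U+\ln(1+\kappa\varepsilon/4).$$
Using (11) and $H_2(t)\le2\sqrt t$,
$$D\ge\begin{cases}\ln\kappa+I_U-O(1),&\varepsilon\ge\varepsilon_0,\\ \ln\kappa+I_U/2+d/8-O(1),&d^{-4}\le\varepsilon<\varepsilon_0,\\ I_U\ge d\ln2-O(1),&\varepsilon<\min\{d^{-4},\varepsilon_0\}.\end{cases}\tag{12}$$
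The middle line uses $\frac d4\ln2-4\ln d\ge d/8-O(1)$. This proves the lower bound on $\inf F$ needed for part 2. The encoders $\phi_{\rm inv}$ and $\phi^*$ give the upper bound, and Corollary 1 completes part 2.

*Near-optimal encoders.* By Corollary 1, the nonnegative excess $F(q_B)-\inf F$ has mean $O(1)$.

In part 3, let $M=d\ln2-\ln\kappa$, so that $\ln C\le M\le d$. By (12), a slice with $\varepsilon<\varepsilon_0$ has excess at least $M/8-O(1)$. For large $C$, such slices have probability at most $1/4$. Every slice has excess at least $\omega G/2-O(1)$, so $\mathbb E\,G(q_B)=O(1/\kappa)\le\varepsilon_0/4$. Therefore
$$\Delta(q)\ge\mathbb E\,\Delta(q_B)\ge\varepsilon_0/2>10^{-4}.$$

In part 4, $\ln\kappa\le\frac d2\ln2$, so every line of (12) gives $D\ge\ln\kappa+I_U/2-O(1)$. Hence $\mathbb E[\omega G+I_U]=O(1)$ over slices, which bounds $I(U;Z\mid V,B)$. It also gives $\mathbb E\,R(q_B)=\ln(2d)\pm O(1)$. Subtracting from $\mathbb E\,F(q_B)$ leaves $\mathbb E\ln(1+\kappa\Delta(q_B))=\ln\kappa\pm O(1)$. Corollary 1 now gives $I(B;Z)$. □

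**Lemma 3 (Rate of smooth systems).** *For a smooth system, there are $G_0,c>0$ such that every base encoder with $G\le G_0$ has $\Delta\ge c\,e^{-2R/d}$. The encoder that keeps $V$ and quantizes $U$ on a grid of side $1/n$ has $G=0$, $R\le d\ln n+O(1)$ and $\Delta=O(n^{-2})$.*

*Proof.* Let $\hat Q(z,z')$ be the abstract inverse model. With $X,X'$ drawn independently, Pinsker's inequality and $W\ge1/\Lambda$ give
$$\mathbb E\|Q(V,V')-\hat Q(Z,Z')\|_1^2\le2\Lambda G.$$
Under this law, the same bound holds with $V'$ replaced by a posterior sample $\hat V'$ given $Z'$. Thus $\mathbb E\|Q(V,V')-Q(V,\hat V')\|_1^2\le8\Lambda G$. Since $V$ is independent of $(V',\hat V')$, condition (S1) yields $\eta\le CG$.

Draw $\tilde X'=(V',\tilde U')$ from the posterior given $(Z',V')$. For small $G_0$, condition (S2) lets us absorb the $\eta$ term of Lemma 2 into its left side. Hence
$$2\,\mathbb E\big|U-\mathbb E[U\mid Z,V]\big|^2=\mathbb E|U'-\tilde U'|^2\le C\Delta.$$
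Gaussians maximize differential entropy $\mathsf h$ at a given variance, so $\mathsf h(U\mid Z,V)\le\frac d2\ln(C\Delta)$. The bounded density gives $\mathsf h(U\mid Z,V)\ge\mathsf h(U\mid V)-R\ge-R-O(1)$. This proves the first claim.

For the grid encoder, $G=0$ by (S1), and the rate bound follows by counting cells. By (S2), the ground ratio varies by $O(1/n)$ within each successor cell. Inequality (7) then bounds $\Delta$. □

**Proof of Theorem 3.** The grid encoder with $n=\lceil\sqrt\kappa\rceil$ has both $J$ and $F$ at most $\frac d2\ln\kappa+O(1)$. Part 1 follows from $J\ge\omega G+\kappa\Delta/C$. Also, $F(\phi_{\rm inv})\le\gamma^{-1}\ln\kappa+O(1)$ for $\phi_{\rm inv}=V$.

For a base encoder, let $y=\ln(1+\kappa\Delta)\in[0,\ln\kappa+O(1)]$. Then
$$\omega G/2+R\ge\tfrac d2(\ln\kappa-y)-O(1).$$
If $G\le G_0$, this follows from Lemma 3. Otherwise, $\omega G/2\ge\kappa G_0/2\ge\frac d2\ln\kappa-O(1)$. Consequently,
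$$F\ge\omega G/2+\tfrac d2(\ln\kappa-y)+y/\gamma-O(1),\tag{13}$$
and $\inf F=\min\{d/2,1/\gamma\}\ln\kappa\pm O(1)$.

Average (13) over the slices of a near-optimal encoder, and use Corollary 1. If $d<2/\gamma$, we obtain $\mathbb E[\omega G+y]=O(1)$, and so $\mathbb E\,R=\frac d2\ln\kappa\pm O(1)$. If $d>2/\gamma$, we obtain $\mathbb E\,y=\ln\kappa\pm O(1)$, and so $\mathbb E\,R=O(1)$. Since $I(X;Z\mid B)=\mathbb E\,R$ and $I(B;Z)=\mathbb E\,y/\gamma\pm O(1)$, parts 2 and 3 follow.

*Arbitrary weights.* For all weights, $\inf F\le H(V)+\gamma^{-1}\ln(1+\kappa\Lambda)$. By Corollary 1 and Markov's inequality, at least half of the slices have $F\le\inf F+O(1)$. Since $(1+\kappa\Delta)/(1+\kappa\Lambda)\ge\Delta/\Lambda$, each of them satisfies
$$R\le\gamma^{-1}\ln(1/\Delta)+O(1).$$
For such a slice, either $G>G_0$, or Lemma 3 gives $\Delta>0$ and $(d/2-1/\gamma)\ln(1/\Delta)\le O(1)$. In both cases, $G+\Delta$ is at least a positive constant independent of the weights. Apply (3). □

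**Gaussian encoders.** Let $\phi$ be deterministic with finitely many values. Assign these values Gaussian means whose separation tends to infinity. Then $\zeta=H(\phi(S)\mid Z)\to0$ by Fano's inequality.

Compared with $\phi$, the rate does not increase and $H(Y\mid Z,S')$ does not decrease. Each of $H(A\mid Z,Z')$ and $H(Y\mid Z,Z')$ increases by at most $2\zeta$. Thus $\limsup J\le J(\phi)$ for $\gamma=1$.

Part 1 of Theorems 2 and 3 uses only a comparison with such a $\phi$. In their other numbered parts, the proofs exhibit such a $\phi$ within $O(1)$ of $\inf J$. A near-optimal Gaussian encoder is therefore near-optimal among all encoders, with a larger constant slack. □

**Proof of Theorem 4.** *Part 1.* Let $\ell_1,\ell_0\ge0$ be the losses on the two classes, and define
$$f(g)=-\tfrac12\min_\theta\{g\,\ell_1(\theta)+\ell_0(\theta)\}.$$
This function is convex, differentiable and nonpositive on $(0,\infty)$, so $f'\le0$. The weighted risk of the prediction that is optimal at odds $h$ is the tangent to $-f$ at $h$. The matching loss is therefore (1) with
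$$\Psi_f(g,h)=f(g)-f(h)-f'(h)(g-h).$$
Since $\Psi_f(g,h)\le(g-h)(f'(g)-f'(h))$, tagging with $m$ values gives loss at most $\Lambda[f'(\Lambda m)-f'(m/\Lambda)]$.

Choose an integer $l\ge1$ with $\Lambda\le2^l$, and sum this bound over $m=1,2,4,\dots$. Each increment $f'(2^{i+1})-f'(2^i)$ with $i\ge-l$ is counted at most $2l$ times. The sum is therefore at most $2l\Lambda|f'(2^{-l})|$. Hence some $m=2^j$ with $j<\lceil\sqrt\kappa\rceil$ has loss $O(\kappa^{-1/2})$. This proves the first claim.

On $M_d$, take $p=\phi_{\rm inv}$. Every near-optimal encoder then has $R\le\ln(2d)+O(\sqrt\kappa)$. If $G+\Delta\le10^{-4}<\varepsilon_0/2$, then by (3) at least half of its slices have $\varepsilon\le\varepsilon_0$. Inequalities (10) and (11) give $R\ge\ln(2d)+\frac d4\ln2-1$. Thus $\kappa=\Omega(d^2)$.

*Part 2.* Since $L_0=\Delta/2$, (3) gives $J(q)\ge I(B;Z)+\mathbb E\,J(q_B)$. A base encoder has the same value of $J$ for every $N$. Both claims follow. □
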